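# Simplifying flow networks whose useful part is planar

Claude

*Autonomous unpublished manuscript*

**Abstract**

An edge of a directed flow network is useful if it lies on a simple path from the source to the sink. All other edges can be deleted whatever the capacities are, but finding them is NP-hard. We show that complete simplification is tractable as soon as its *result* is planar. Given an arbitrary directed network, our algorithm either finds all useful edges or correctly reports that the subnetwork they form has a non-planar strong component. Its running time is a polynomial of high degree. The same method finds a next-to-shortest path in a directed graph without negative cycles, provided that the cycles of weight zero form a planar graph. In contrast, deciding whether the useful subnetwork has treewidth at most 4 is coNP-complete.

## 1 Background

Let $G$ be a directed graph with a source $s$ and a sink $t$. Biedl, Brejová and Vinař [BBV00] asked which edges of $G$ are needed by a maximum flow under some assignment of capacities. They showed that these are exactly the edges in the following definition.

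**Definition 1** *An edge is* useful *if some simple directed path from $s$ to $t$ contains it, and* useless *otherwise. The useful edges form the* useful subnetwork *$U(G)$.*

Testing one edge is NP-complete, because it amounts to finding two disjoint directed paths [FHW80]. Two ways around this were taken in [BBV00]. The first is to remove only those useless edges that are easy to detect; see also [MC06]. The second is to assume that $G$ is planar. Then $U(G)$ can be computed by Schrijver's disjoint paths algorithm [Sch94], and even in linear time if $G$ has degree three and no clockwise cycles [FLS17].

Both approaches can miss a network that is simple underneath its useless edges. Take a cycle $c_1c_2c_3c_4$ with edges from $s$ to $c_1,c_2$ and from $c_3,c_4$ to $t$. Replace the edge $(c_4,c_1)$ by any acyclic union of paths from $c_4$ to $c_1$ through new vertices. All new edges are useless, since a walk through one of them needs $(c_2,c_3)$ twice. But the detection rules of [BBV00] remove none of them, and the graph can be arbitrarily far from planar.

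We therefore ask whether $U(G)$ can be computed whenever $U(G)$ itself is simple, with no assumption on $G$. Cenciarelli, Gorla and Salvo [CGS16] showed this for two-terminal series-parallel $U(G)$ in their work on Braess's paradox. We show it for a much larger class.

**Definition 2** *A directed graph is* cycle-planar *if each of its strong components is planar.*

All planar graphs and all acyclic graphs are cycle-planar. So is a planar graph with an added super-source and super-sink. We obtain the following results.

- In polynomial time one can decide whether $U(G)$ is cycle-planar, and compute it if it is (Theorem 19). In particular, one can recognize the networks that are planar up to useless edges.
- Given non-negative edge lengths, one can find in polynomial time a shortest simple $s$-$t$ path of *positive* length, provided that the edges of length zero form a cycle-planar graph (Theorem 18). This is the core of the paper.
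- Planarity cannot be replaced by small width. For every fixed $k\ge4$, it is coNP-complete to decide whether $U(G)$ has treewidth at most $k$ (Theorem 23).

The closest earlier work is on the *next-to-shortest path* problem, which asks for a lightest simple $s$-$t$ path among those that are not of minimum weight. It is NP-hard for directed graphs with non-negative weights [LP97]. It is polynomial for undirected graphs with non-negative weights [WGW12] and for planar directed graphs with positive weights [WW15]. Chen, Wein and Zhang [CWZ25] recently solved it for all directed graphs with positive weights; see also [Li26]. With positive weights, the edges on shortest paths form an acyclic graph, and the acyclic case of Theorem 19 can be derived from their result. Corollary 20 covers all these polynomial cases, though not their running times, and also allows planar systems of zero-weight cycles.

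From [CWZ25] we take the plan of finding the two ends of an optimal path first, under a few guessed constraints that keep them away from its middle part. Section 2 adapts their exchange arguments from distance layers to strong components. The main new work is in Section 3, which handles the inside of a strong component, where there are no layers. Section 4 gives the algorithms, Section 5 the hardness result, and Section 6 some open problems.

From now on paths are simple and directed, and *disjoint* means vertex-disjoint. We write $Q[x,y]$ for a subpath of $Q$, with a round bracket for an excluded end. Connectivity, planarity, width and minors refer to the underlying undirected graph. Graphs have no loops. A graph is *symmetric* if the reverse of each edge is also an edge. We use three known results.

- For fixed $k$, given a planar directed graph, $k$ pairs of terminals and a set of allowed edges for each pair, one can find disjoint paths joining the pairs along allowed edges, or decide that there are none, in polynomial time [Sch94, Sch15].
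- The two disjoint paths problem is solvable in polynomial time in undirected graphs, and hence in symmetric graphs [Shi80].
- For a fixed vertex set $S$ of a directed graph, the sets of end vertices of families of disjoint paths starting in $S$ are the independent sets of a matroid [Per68].

## 2 Shortest paths of positive length

Let the edges of $G$ have non-negative lengths. Call an edge *blue* if its length is zero and *red* otherwise. A *component* is a strong component of the blue subgraph. In this section and the next, we assume that every component is planar or symmetric.

Fix a shortest $s$-$t$ path $P$ among those with a red edge. Let $a$ be the tail of its first red edge and $b$ the head of its last red edge. Put
$$A=P[s,a],\qquad B=P[b,t],$$
and let $M$ be the set of vertices of $P(a,b)$. Deleting the red edges splits $P(a,b)$ into blue paths, possibly single vertices, which we call *segments*.

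It suffices to find disjoint blue paths from $s$ to $a$ and from $b$ to $t$ that avoid $M$, because a shortest path computation then supplies the middle part. We can try all values of $a$ and $b$. The difficulty is that $M$ is unknown.

### 2.1 Rungs and jumps

A *pair* consists of two disjoint blue paths $Q_s$ and $Q_t$, where $Q_s$ starts at $s$ and $Q_t$ ends at $t$. A *rung* of the pair is a subpath of a segment that starts on $Q_s$, ends on $Q_t$ and has no other vertex on either.

**Lemma 3** *Let $(Q_s,Q_t)$ be a pair. Assume that $P[a,b]$ contains a vertex $x\in Q_s$ and a later vertex $y\in Q_t$, at least one of which is in $M$. Then the pair has a rung.*

**Proof:** Choose a subpath $P[x',y']$ of $P[x,y]$ that goes from $Q_s$ to $Q_t$ and has no inner vertex on either. Then $Q_s[s,x']\,P[x',y']\,Q_t[y',t]$ is a path. It is shorter than $P$, because $P[x',y']$ omits the first or the last edge of $P[a,b]$, and both are red. By the choice of $P$ it has no red edge. Hence $P[x',y']$ lies in a segment. □

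**Lemma 4** *Every blue path from $A$ to $M$ meets $B$. Every blue path from $M$ to $B$ meets $A$.*

**Proof:** If the first claim fails, some blue path $Q_s$ from $s$ to $M$ avoids $B$. Lemma 3 with $y=b$ gives a rung of $(Q_s,B)$, although $B$ avoids $M$. The second claim is symmetric. □

A *jump* is a blue path with at least one edge that has both ends, and no inner vertex, in $A\cup B$. An *$AB$-jump* goes from $A$ to $B$, and a *$BA$-jump* from $B$ to $A$. For a jump $\sigma$ of either kind, $\alpha(\sigma)$ denotes its end on $A$ and $\beta(\sigma)$ its end on $B$. We compare vertices of $A$, and vertices of $B$, by their order along the path.

An *$M$-jump* is a jump that meets $M$. By Lemma 4, every $M$-jump is a $BA$-jump.

**Lemma 5** *Let $I,I'$ be $AB$-jumps and $\tau,\tau'$ be $M$-jumps, all four disjoint. Assume that on both $A$ and $B$, the ends of $\tau$ and $\tau'$ come after that of $I$ and before that of $I'$. Then some segment meets both $\tau$ and $\tau'$.*

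**Proof:** Choose $x\in\tau\cap M$ and $y\in\tau'\cap M$. By symmetry we may assume that $x$ precedes $y$ on $P$. The paths
$$Q_s=A[s,\alpha(I)]\;I\;B[\beta(I),\beta(\tau)]\;\tau[\beta(\tau),x],$$
$$Q_t=\tau'[y,\alpha(\tau')]\;A[\alpha(\tau'),\alpha(I')]\;I'\;B[\beta(I'),t]$$
form a pair, which has a rung by Lemma 3. These paths meet $M$ only on $\tau$ and on $\tau'$, respectively. □

### 2.2 Sections

Fix a topological order of the components. A *section* is a union of consecutive components. Each of $A$ and $B$ meets a section in a subpath, possibly empty. A *replacement* for the section consists of disjoint blue paths inside it with the same ends as these subpaths; an empty subpath stays empty. A section is *safe* if every replacement avoids $M$.

Substituting a replacement into $(A,B)$ gives a pair. By Lemma 3, if one path of a replacement meets $M$, then both do.

**Lemma 6** *There are no five disjoint unsafe sections. Consequently, the vertices can be partitioned into at most nine sections, each of which is safe or is a single planar component met by both $A$ and $B$.*

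**Proof:** Assume that $S_1,\dots,S_5$ are disjoint unsafe sections, in topological order. Let $(A_i,B_i)$ be a replacement for $S_i$ whose paths both meet $M$. The path $A_i$ contains an $M$-jump $\tau_i$. It meets $B$ by Lemma 4, so it also contains an $AB$-jump $I_i$.

We first exchange the roles of the two paths in $S_2$. Let $s_2$ be the first vertex of $A_2$, and let $b_2,t_2$ be the first and last vertices of $B_2$. Let $x$ and $y$ be the first vertices of $A_2$ and $B_2$ in $M$. Consider the graph
$$F=A_2[s_2,x]\cup B_2[b_2,y]\cup B[b_2,t_2].$$
Its only vertices in $M$ are $x$ and $y$, and these have no outgoing edges in $F$. Both $\{x,y\}$ and $\{t_2\}$ can be reached from $\{s_2,b_2\}$ by disjoint paths in $F$. By the matroid property, so can $\{t_2,w\}$ for some $w\in\{x,y\}$.

If these paths joined $s_2$ to $w$ and $b_2$ to $t_2$, they would extend along $A$ and $B$ to a pair that contradicts Lemma 3. So we have disjoint paths $Z_1$ from $s_2$ to $t_2$ and $Z_2$ from $b_2$ to $w$, and $Z_1$ avoids $M$.

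Redefine $\tau_2$ as the jump through $w$ in $A_2$ or $B_2$. By Lemma 5, applied with $I_1$ and $I_5$, some segment meets both $\tau_2$ and $\tau_3$. Being blue, it meets $\tau_2$ first. Let $W$ be the walk from $w$ along $\tau_2$, this segment and $\tau_3$ to $\alpha(\tau_3)$. It avoids $Z_1$: its first part meets $F$ only in $w$, its second part lies in $M$, and its third part lies in $S_3$. Only its last vertex is in $A\cup B$.

Let $w'$ be the first vertex of $\tau_4$ in $M$, and put
$$Q_s=A[s,s_2]\;Z_1\;B[t_2,\beta(\tau_4)]\;\tau_4[\beta(\tau_4),w'].$$
Let $Q_t$ be a path from $b$ to $t$ contained in the walk
$$B[b,b_2]\;Z_2\;W\;A[\alpha(\tau_3),\alpha(I_5)]\;I_5\;B[\beta(I_5),t].$$
These paths are disjoint, so they have a rung by Lemma 3. It starts at $w'\in S_4$, the only vertex of $Q_s$ in $M$. But all vertices of $Q_t$ in $M$ lie in $S_3$ or earlier, and a rung is blue. This is a contradiction.

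The unsafe sections are intervals of the topological order, and no five are disjoint. Hence some set of at most four components meets all of them. Take these components as sections. The at most five sections that remain are safe.

A component missed by $A$ or $B$ is safe, as observed before the lemma. A symmetric component is safe too, because the reverse of an $M$-jump would be an $M$-jump from $A$ to $B$. □

**Lemma 7** *Given a section and the ends of at most two paths, one can find disjoint blue paths with these ends in the section, or decide that there are none, in polynomial time.*

**Proof:** We advance both paths through the components, as in the algorithm for acyclic graphs in [FHW80]. A state records for each path its first unprocessed vertex, or that it is finished. Recorded vertices must be distinct.

For a transition, take the earliest component $K$ that contains a recorded vertex. Each path recorded in $K$ chooses its last vertex in $K$ and, unless that vertex is its terminal, an edge leaving $K$. The transition is allowed if $K$ contains the required one or two disjoint paths. We can test this because $K$ is planar or symmetric. No component is processed twice, so a search through the polynomially many states solves the problem. □

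## 3 Finding replacements in planar components

Let $K$ be a planar component met by both $A$ and $B$, and fix an embedding of $K$ in the sphere. Throughout this section, $A$, $B$, $M$ and the segments denote their parts in $K$. We rename the ends so that $A$ runs from $s$ to $a$ and $B$ from $b$ to $t$.

Lemmas 4 and 5 remain true in this notation. Extending paths along the parts of the original $A$ and $B$ outside $K$ gives the following form of Lemma 3.

> **(R)** Let $(Q_s,Q_t)$ be a pair in $K$. If $Q_s$ ends at $a$ and $Q_t$ meets $M$, or if $Q_t$ starts at $b$ and $Q_s$ meets $M$, then the pair has a rung.

We will compute a polynomial list of replacements, one of which avoids $M$. By (R), a replacement can meet $M$ only where both of its paths cross from $B$ to $A$ through the same segment. Any constant number of such places can be blocked by guessing. If there are many, we show that they form a few ladders along which $A$ and $B$ run in opposite directions. We seal off the two ends of each ladder. Between the ends, planarity alone excludes a rung.

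### 3.1 Obstacles that can be guessed

A *fence* is a sequence of edges in which the right face of each edge is the left face of the next. It goes from the left face of its first edge to the right face of its last edge. Thus a fence is a directed path in the dual graph, which is acyclic because $K$ is strongly connected. A path *avoids* a fence if it uses none of its edges.

There may be exponentially many fences. The next lemma, a simple instance of the homology method of [Sch94], shows that guessing their end faces is enough.

**Lemma 8** *For any vertices $p,q$ and faces $f,g$, one can compute in polynomial time an edge set $F$ with the following property. If a path $Q$ from $p$ to $q$ avoids a fence $\Phi$ from $f$ to $g$, then $\Phi\subseteq F$ and $Q$ uses no edge of $F$.*

**Proof:** Fix any path $Q_0$ from $p$ to $q$. Let $F$ be the union of those fences from $f$ to $g$ that contain the fewest edges of $Q_0$. It is found by shortest path computations in the dual.

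The difference of $Q$ and $Q_0$ is a circulation. Hence there is a function $\pi$ on the faces such that the value of this circulation on each edge is $\pi(\text{right face})-\pi(\text{left face})$. Every fence $\Psi$ from $f$ to $g$ therefore satisfies
$$|E(Q)\cap\Psi|-|E(Q_0)\cap\Psi|=\pi(g)-\pi(f).$$
So the same fences minimize both intersections. The minimum for $Q$ is zero and is attained by $\Phi$. □

We also need a version of the rightmost cycle of [BBV00]. We define it through the faces, in the spirit of [KNK93].

**Lemma 9** *For every edge $e$ one can compute in polynomial time a directed cycle through $e$, its* rightmost cycle*, that lies in the closed disc to the right of every directed cycle through $e$. The same holds with left in place of right.*

**Proof:** Let $S$ consist of the right face of $e$ and all faces reachable from it by fences. A fence can cross a directed cycle only from left to right. Hence $S$ lies to the right of every directed cycle through $e$. Such a cycle exists, so the left face of $e$ is not in $S$.

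Every edge with exactly one side in $S$ has $S$ on its right. Around each vertex these edges are alternately incoming and outgoing, so they decompose into directed cycles. Take the one that contains $e$. □

**Definition 10**

- *An* obstacle *is a fence, or the vertex set of the rightmost or leftmost cycle of an edge.*
- *A* template *consists of $A$, $B$ and at most eight internally disjoint jumps between $A$ and $B$, called* connectors*. Its* nodes *are $s,a,b,t$ and the ends of the connectors. The nodes cut the template into at most 26 paths, called* pieces.
- *A* copy *of a template replaces each piece by a path of $K$ with the same ends. No inner vertex of one of these paths may be a node or lie on another of them.*

For a path $Q$ made of pieces, we write $\hat Q$ for its copy. Note that $(\hat A,\hat B)$ is a replacement.

**Lemma 11** *From $K,s,a,b,t$ alone, one can compute in polynomial time a list $\mathcal L$ of replacements with the following property. Take any template, and assign to each piece at most 44 obstacles that it avoids. Then $\mathcal L$ contains $(\hat A,\hat B)$ for some copy in which every piece still avoids its obstacles.*

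**Proof:** Try all choices of the nodes, their order on $A$ and on $B$, and the pairs of nodes joined by connectors. For each piece, try all choices of its first edge, its last edge and at most 44 obstacles. A cycle is specified by an edge and a side, and we forbid all edges incident with its vertices. A fence is specified by two faces, and we forbid the set given by Lemma 8 for the ends of the piece.

There are polynomially many choices. Discard those in which a chosen edge is forbidden for its piece. For each other choice, deleting the nodes leaves an instance of the planar disjoint paths problem with at most 26 paths and prescribed allowed edges. If it has a solution, add the resulting replacement to $\mathcal L$. For the correct choice the template itself is a solution, and any solution gives a copy as required. □

The rest of this section shows that a suitable template and suitable obstacles exist. The algorithm does not have to construct them.

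### 3.2 Runs

Recall that if the vertices of $K$ are partitioned into two connected sets, then some simple closed curve separates the two sets, crosses each edge between them once, and meets $K$ nowhere else. Consecutive edges along this curve that all point the same way form a fence.

Let $Y$ be the set of vertices that can reach $B$ in $K-A$, and let $X$ be the set of all other vertices. The set $Y$ is connected. So is $X$, because a shortest path from a vertex of $X$ to $A\cup B$ stays in $X$ and ends in $A$. Let $\Gamma$ be the curve that separates $X$ from $Y$.

Call an edge *forward* if it goes from $X$ to $Y$, and *backward* if it goes from $Y$ to $X$. Both kinds exist. Every forward edge has its tail in $A$ and is the first edge of some $AB$-jump. It follows that an $AB$-jump crosses $\Gamma$ only at its first edge, and that a $BA$-jump crosses $\Gamma$ exactly once, at a backward edge.

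A *run* is a maximal sequence of backward edges that are consecutive along $\Gamma$. Every run is a fence that $A$ and $B$ avoid. Every $BA$-jump *passes through* exactly one run.

For a vertex $z\notin A\cup B$, consider the two statements "$A$ reaches $z$ in $K-B$" and "$z$ reaches $B$ in $K-A$". Call $z$ *exposed* if both hold and *hidden* if neither holds. Inner vertices of $AB$-jumps are exposed, and the vertices of $M$ are hidden by Lemma 4. A *cluster* is a connected component of the graph obtained from $K$ by deleting $A$, $B$ and all exposed vertices. Each segment lies in one cluster.

**Lemma 12** *A jump with a hidden vertex is a $BA$-jump, and its inner vertices lie in one cluster. Two such jumps with inner vertices in the same cluster pass through the same run.*

**Proof:** Let $z$ be a hidden vertex of a jump. Then the jump neither starts in $A$ nor ends in $B$. No inner vertex before $z$ is reachable from $A$ in $K-B$, and no inner vertex after $z$ reaches $B$ in $K-A$. So no inner vertex is exposed, which proves the first claim.

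Assume that two such jumps cross $\Gamma$ at edges $e,e'$ of different runs. Then there are forward edges $d,d'$ such that $e,d,e',d'$ occur in this cyclic order. Extend $d$ and $d'$ to $AB$-jumps. Together with $A$ and $B$, these jumps contain an undirected cycle $Z$ that crosses $\Gamma$ exactly at $d$ and $d'$. Hence $e$ and $e'$ lie on different sides of $Z$.

Every vertex of $Z$ is exposed or in $A\cup B$. So $Z$ meets no cluster, and it meets the two given jumps at most in their ends. Their inner vertices therefore lie in different clusters. □

Call a run *critical* if two disjoint $M$-jumps pass through it.

**Lemma 13** *Let $\rho$ be a rung of a replacement $(\hat A,\hat B)$. Then all jumps that meet the segment of $\rho$ pass through the same run. This run is critical and contains an edge of $\hat A$. Moreover, $\rho$ is attached to the right side of one of $\hat A,\hat B$ and to the left side of the other.*

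**Proof:** The ends of $\rho$ lie on $M$-jumps $\sigma\subseteq\hat A$ and $\sigma'\subseteq\hat B$, which are disjoint. Lemma 12 gives the claims about the run.

Join $\sigma$ and $\sigma'$ by the subpaths of $A$ and $B$ between their ends. This gives a simple closed curve. Both jumps go from $B$ to $A$, so they traverse the curve in opposite senses. The rung has only its ends on the curve, so it lies in one of the two discs that the curve bounds. This disc is to the right of one jump and to the left of the other. □

### 3.3 Sectors

Assume that there is a critical run, and fix two disjoint $M$-jumps through each critical run. By Lemma 12, all these jumps are internally disjoint. Let $L$ be the plane graph that they form with $A$ and $B$.

Contracting $A$ and $B$ turns $L$ into internally disjoint paths between two vertices, each of which crosses $\Gamma$ once. Hence $L$ has one face for each arc into which the jumps cut $\Gamma$. Call these faces *gaps*. A gap is bounded by two jumps, a walk along $A$ and a walk along $B$.

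Taken in cyclic order, the walks along $A$ form one tour around $A$, from $s$ to $a$ on one side and back on the other. Mark one gap in which this tour turns at $s$ and one in which it turns at $a$. Do the same for $B$. A *sector* is a maximal sequence of consecutive unmarked gaps, so there are at most four sectors. As we move through a sector, we move monotonically along $A$ and monotonically along $B$.

The part of a critical run between its two jumps lies in one gap. We say that the run *belongs* to the sector of that gap. All but at most four critical runs belong to a sector.

Consider a sector with critical runs $R_1,\dots,R_r$ and their jumps $\tau_1,\tau'_1,\dots,\tau_r,\tau'_r$. We list them along $\Gamma$ in the direction in which the ends on $A$ advance. For $k<r$, let $I_k$ be an $AB$-jump whose first edge is the forward edge immediately after $R_k$. Its inner vertices are exposed, so it lies in the gap between $\tau'_k$ and $\tau_{k+1}$. Hence all these jumps, over all sectors, are internally disjoint, and
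$$\alpha(\tau_k)<\alpha(\tau'_k)\le\alpha(I_k)\le\alpha(\tau_{k+1})<\alpha(\tau'_{k+1}).\tag{1}$$
Either (1) also holds for $\beta$ throughout the sector, or it holds for $\beta$ with all inequalities reversed. We call the sector *parallel* or *antiparallel* accordingly.

**Lemma 14** *A parallel sector has at most four critical runs.*

**Proof:** If $r\ge5$, then by (1) Lemma 5 applies to $I_1,I_4$ and $\tau'_2,\tau'_3$. So some segment meets both $\tau'_2$ and $\tau'_3$. This contradicts Lemma 12. □

### 3.4 Sealing off an antiparallel sector

Fix an antiparallel sector, and define
$$T_j=A[s,\alpha(I_j)]\;I_j\;B[\beta(I_j),t],\qquad T'_j=B[b,\beta(\tau'_j)]\;\tau'_j\;A[\alpha(\tau'_j),a].$$
One may picture $A$ going up and $B$ going down. Then $T_j$ is a path from $s$ to $t$ through the lower part of the ladder, and $T'_j$ is a path from $b$ to $a$ through its upper part.

**Lemma 15** *Let $3\le k\le r-1$, $T=T_{k-2}$ and $T'=T'_{k+1}$. There is a set $\mathcal O_k$ of at most three obstacles such that*

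- *$T$ and $T'$ avoid all of them, and*
- *no path from a vertex of $T\cap(A\cup B)$ to a vertex of $T'$ avoids all of them.*

**Proof:** The obstacles will be the run $R_k$, the vertex set of a cycle $C$, and a fence $\Phi$.

*The cycle $C$.* The directed cycle
$$Z=\tau_k\;A[\alpha(\tau_k),\alpha(I_k)]\;I_k\;B[\beta(I_k),\beta(\tau_k)]$$
crosses $\Gamma$ exactly twice. Let $\Delta$ be the closed disc bounded by $Z$ that contains the arc of $\Gamma$ from $\tau_k$ along $R_k$ to $I_k$. Every edge in $\Delta$ that crosses $\Gamma$ is in $R_k$ or is the first edge of $I_k$. By (1), $T$ and $T'$ are disjoint from $Z$. They cross $\Gamma$ only at the first edge of $I_{k-2}$ and in $R_{k+1}$, respectively. Hence they avoid both $\Delta$ and $R_k$.

Choose $w\in\tau_k\cap M$, and let $J$ be the strong component of $w$ in $K-(A\cup B)$. All vertices of $J$ are hidden and lie in the cluster of $w$.

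For each edge $e$ of $\tau_k$ after $w$, let $C_e$ be its rightmost cycle if $\Delta$ is to the right of $Z$, and its leftmost cycle otherwise. By Lemma 9, $C_e\subseteq\Delta$. Let $e$ be the first of these edges for which $C_e$ meets $A\cup B$; the last edge of $\tau_k$ has this property. Put $C=C_e$.

The earlier cycles avoid $A\cup B$, so by induction the tail of $e$ lies in $J$. Since this vertex is hidden, following $C$ forward from it leads first to $A$, and following $C$ backward leads first to $B$. Thus $C$ meets $A$, $B$ and $J$. In particular, $C\cup J$ is strongly connected.

Let $D$ be the vertex set of $C$, of $J$, and of all segments that meet $C\cup J$. It is connected, and its vertices outside $C$ are hidden. We claim:

> (a) A path that has both ends in $A\cup B$ and avoids $C$ and $R_k$ also avoids $D$.

It suffices to show that every jump meeting $D-C$ passes through $R_k$. For $J$ and the segments that meet $J$, this follows from Lemma 12 by comparison with $\tau_k$. A segment that meets $C$ meets an $M$-jump contained in $C$. That jump lies in $\Delta$, so it passes through $R_k$, and Lemma 12 applies again. This proves (a). In particular, $T$ and $T'$ avoid $D$.

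*Two forbidden paths.* Let $u$ be the first vertex of $A$ that lies on $C$, and let $v$ be the last vertex of $B$ that lies on $C$. Put $A_0=A[s,u)$ and $B_0=B(v,t]$. These paths avoid $D$. Since $T$ and $T'$ avoid $C$, we have $T\cap A\subseteq A_0$ and $T\cap B\subseteq B_0$, and $T'$ avoids $A_0\cup B_0$. We claim:

> (b) No path from $s$ to $a$ avoids $D\cup B_0$.
>
> (c) No path from $b$ to $t$ avoids $D\cup A_0$.

Assume that $Q_s$ violates (b). Let $Q_t$ go from $w$ to $v$ inside $C\cup J$ and continue along $B$ to $t$. By (R), some segment meets both $Q_s$ and $Q_t$. But every segment that meets $Q_t$ lies in $D$, a contradiction. For (c), argue in the same way with the path that follows $A$ from $s$ to $u$ and then goes to $w$ inside $C\cup J$.

*The fence $\Phi$.* Let $W$ be the set of vertices that reach $t$ in $K-(D\cup A_0)$. It is connected and contains $B_0$ and $T-A_0$. By (c), $T'$ avoids $W$. Let $N$ be the connected component of $K-(W\cup D\cup A_0)$ that contains $T'$.

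The set $W\cup D\cup A_0$ is connected, and therefore so is the complement of $N$. Consider the simple closed curve that separates $N$ from its complement. Each edge crossing it joins $N$ either to $W$ or to $D\cup A_0$. These two sets are disjoint, connected and on the same side of the curve. By planarity, the edges that join $N$ to $W$ are consecutive along the curve.

By the definition of $W$, all these edges point from $W$ to $N$. So they form a fence $\Phi$; if there are none, we omit $\Phi$. The path $T$ has no vertex in $N$, and $T'$ lies in $N$. Hence both avoid $\Phi$, which completes the proof of the first property.

*Separation.* Assume that some path from $T\cap(A\cup B)$ to $T'$ avoids $R_k$, $C$ and $\Phi$. Since $T'$ avoids them too, there is such a path $Q$ that ends at $a$. By (a), $Q$ avoids $D$. Let $z$ be its last vertex in $A_0\cup B_0$.

If $z\in A_0$, then $A[s,z]\,Q[z,a]$ contradicts (b). If $z\in B_0$, then $Q[z,a]$ starts in $W$, ends in $N$ and avoids $D\cup A_0$. Its first edge into $N$ belongs to $\Phi$, again a contradiction. □

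Call a sector *long* if $r\ge8$. A long sector is antiparallel by Lemma 14. Call its runs $R_5,\dots,R_{r-3}$ *inner* runs.

**Lemma 16** *Every $M$-jump through an inner run starts at a vertex of $B$ that lies on both $T'_4$ and $T_{r-3}$.*

**Proof:** Let $Z$ be the simple closed curve formed by $I_4$, $I_{r-3}$ and the subpaths of $A$ and $B$ between their ends. It crosses $\Gamma$ twice. Call the side that contains the inner runs its inside.

The paths $T_1$ and $T'_r$ are disjoint from $Z$ and cross $\Gamma$ outside. So $t$ and $b$ are outside, and hence all of $B-Z$ is outside. Apart from its ends, the given jump is disjoint from $Z$ and lies inside. Therefore it starts on $B\cap Z=B[\beta(I_{r-3}),\beta(I_4)]$. This subpath lies on $T_{r-3}$. It also lies on $T'_4$, because $\beta(I_4)\le\beta(\tau'_4)$. □

### 3.5 Choosing the template

**Lemma 17** *The list $\mathcal L$ of Lemma 11 contains a replacement that avoids $M$.*

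**Proof:** As connectors take $I_1$ and $\tau'_r$ from every long sector. If there is no long sector, the template consists of $A$ and $B$ alone. Assign obstacles as follows.

- Every piece of $A$ and $B$ gets all critical runs that are not inner. There are at most $4+4\cdot7=32$ of them.
- For each long sector, the pieces of $T_1$ get $\mathcal O_3$ and the pieces of $T'_r$ get $\mathcal O_{r-1}$.

Every piece avoids its obstacles and gets at most $32+4\cdot3=44$ of them. Consider the copy provided by Lemma 11, and assume that $(\hat A,\hat B)$ meets $M$. By (R), it has a rung $\rho$ in some segment $\Sigma$. By Lemma 13, all jumps that meet $\Sigma$ pass through one critical run, which $\hat A$ does not avoid. This run must be an inner run of a long sector, and we now work in that sector.

We claim that $\hat T_1$ and $\hat T'_r$ avoid $\Sigma$. Both paths have their ends in $A\cup B$. If one of them meets $\Sigma$, it contains a jump that meets $\Sigma$. By Lemma 16, it then contains a vertex $z\in B\cap T'_4\cap T_{r-3}$. But the path $\hat T_1[s,z]$ would contradict Lemma 15 for $k=3$, and the path $\hat T'_r[z,a]$ would contradict it for $k=r-1$. This proves the claim.

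Hence $\rho$ avoids the copies of both connectors, and its ends are inner vertices of
$$\hat A[\alpha(I_1),\alpha(\tau'_r)]\quad\text{and}\quad\hat B[\beta(\tau'_r),\beta(I_1)].$$
These two paths and the copies of the connectors form a simple closed curve. It visits $\alpha(I_1),\alpha(\tau'_r),\beta(\tau'_r),\beta(I_1)$ in this order, so the two paths traverse it in the same sense. The rung has only its ends on the curve. It is therefore attached to the right side of both paths or to the left side of both. This contradicts Lemma 13. □

## 4 Finding all useless edges

We can now find a shortest path of positive length as follows.

- Try every red edge $(a,a')$, every vertex $b$, and every partition into at most nine sections.
- For each of $A$ and $B$, try every choice of the sections that it meets and of the blue edges on which it moves from one to the next. This fixes the ends in every section.
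- For each section, compute one replacement by Lemma 7. If the section is a single planar component met by both paths, also compute the list of Lemma 11.
- Try every choice of one computed replacement per section. Each choice gives disjoint blue paths $\hat A$ from $s$ to $a$ and $\hat B$ from $b$ to $t$.
- Find a shortest path $Q$ in $G$ from $a'$ to $b$ that avoids $\hat A$ and $\hat B-b$. If it exists, record $\hat A\,(a,a')\,Q\,\hat B$.
- Return a shortest recorded path, or report that there is none.

This takes polynomial time, and every recorded path is simple and has positive length. If $P$ exists, consider the choices that agree with $P$ and with the partition of Lemma 6. By Lemma 17, some choice of replacements avoids $M$. Then $P[a',b]$ is a candidate for $Q$, so the recorded path is no longer than $P$.

**Theorem 18** *Let $G$ be a directed graph with non-negative edge lengths. Assume that every strong component of the subgraph of zero-length edges is planar or symmetric. Then one can find a shortest simple $s$-$t$ path of positive length, or decide that there is none, in polynomial time.*

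To simplify a network, we grow a subgraph $H$ of $U(G)$, starting with no edges.

- If $H$ is not cycle-planar, stop and report that $U(G)$ is not cycle-planar.
- Give length 0 to the edges of $H$ and length 1 to all others, and apply Theorem 18.
- If no path is found, return $H$. Otherwise add the path to $H$ and repeat.

The report in the first step is correct because subgraphs of cycle-planar graphs are cycle-planar. If no path is found, every $s$-$t$ path lies in $H$, so $H=U(G)$. Each repetition adds at least one edge.

**Theorem 19** *Given any directed graph $G$ with a source and a sink, one can decide in polynomial time whether $U(G)$ is cycle-planar, and compute $U(G)$ if it is. In particular, one can decide in polynomial time whether $U(G)$ is planar, whether it is acyclic, and whether it has treewidth at most 2.*

Theorem 18 also applies to next-to-shortest paths.

**Corollary 20** *Let $G$ be a weighted directed graph without negative cycles. Assume that every strong component of the union of its zero-weight cycles is planar or symmetric. Then the next-to-shortest path problem in $G$ can be solved in polynomial time.*

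**Proof:** Delete the vertices that $s$ cannot reach, and let $d$ be the distance from $s$. Give an edge $(u,v)$ of weight $\omega$ the length $\omega+d(u)-d(v)\ge0$. The weight of an $s$-$t$ path is its length plus $d(t)$. A cycle has weight zero exactly if all its edges have length zero. Now apply Theorem 18. □

The last open problem of [BBV00] concerns usefulness under given capacities. That paper calls a flow *simple* if it is a sum of flows along simple $s$-$t$ paths, and suggests keeping the edges used by some maximum simple flow. For capacities $c$, let $G_c$ consist of the edges that carry flow in at least one maximum flow. It can be computed by linear programming.

**Corollary 21** *The edges used by maximum simple flows are exactly those of $U(G_c)$. Hence one can decide in polynomial time whether they form a cycle-planar graph, and find them if they do.*

**Proof:** Each path of a maximum simple flow lies in $G_c$. Conversely, let $Q$ be an $s$-$t$ path in $G_c$. By averaging, some maximum flow is positive on all of $G_c$. Subtract a small amount of flow along $Q$, decompose the rest into paths and cycles, and drop the cycles. Adding the flow on $Q$ back gives a maximum simple flow that uses $Q$. □

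## 5 Useful subnetworks of small treewidth

One might expect Theorem 19 to extend to useful subnetworks of bounded treewidth. We show that it does not, unless P = NP. The reduction is essentially that of Fortune, Hopcroft and Wyllie [FHW80]. What we add is that its useful subnetwork has pathwidth at most 4 when the formula is unsatisfiable.

Fix $k\ge4$. Take a formula in conjunctive normal form with $N$ occurrences of literals. Create vertices $p_i,q_i$ for $1\le i\le N+1$, with $s=p_1$ and $t=q_1$. For each occurrence $i$, create a *switch*. It consists of a directed cycle
$$w_i\to x_i\to y_i\to w'_i\to x'_i\to y'_i\to w_i$$
and the eight edges
$$p_i\to\{w_i,w'_i\},\quad \{w_i,w'_i\}\to q_i,\quad \{x_i,x'_i\}\to p_{i+1},\quad q_{i+1}\to\{y_i,y'_i\}.$$
The edges $(x_i,y_i)$ and $(x'_i,y'_i)$ are the *tracks* of the switch. Let $H$ be the union of the switches.

**Lemma 22** *The graph $H$ has pathwidth at most 4 and has no $K_5$ minor.*

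**Proof:** For $i=1,\dots,N$, use the bags
$$\{p_i,q_i,w_i,w'_i\},\quad \{w_i,w'_i,x_i,y'_i\},\quad \{w'_i,x_i,x'_i,y_i,y'_i\},$$
$$\{x_i,x'_i,y_i,y'_i,p_{i+1}\},\quad \{y_i,y'_i,p_{i+1},q_{i+1}\}.$$

For the second claim, split $H$ at all pairs $\{p_i,q_i\}$ and $\{w_i,w'_i\}$, and join each pair by an edge. Since $K_5$ is 3-connected, a $K_5$ minor would appear in one of the parts. Each part is $K_4$ or a connected graph with 8 vertices and 12 edges. A connected graph with 8 vertices and a $K_5$ minor has at least $10+3$ edges. □

We obtain $G$ from $H$ by adding new vertices and *external* edges. They form a sequence of stages, each starting at the vertex where the previous one ends.

- The first stage is a transitive tournament on $k+2$ vertices, going from its source $p_{N+1}$ to its sink.
- Each variable has a stage with one route for each truth value. The route uses external edges to pass through the tracks $(x_i,y_i)$ of all occurrences that this value makes false.
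- Each clause has a stage with one route for each of its occurrences $i$. The route passes through the track $(x'_i,y'_i)$. The last clause stage ends at $q_{N+1}$.

Assume that an $s$-$t$ path uses an external edge. Let $A$ be its part before the first external edge and $B$ its part after the last one. We have $p_1\in A$ and $q_1\in B$.

Suppose that $p_i\in A$ and $q_i\in B$ for some $i\le N$. By symmetry, let $A$ continue to $w_i$. Since $A$ and $B$ are disjoint, the following steps are forced in turn: $B$ comes from $w'_i$, $A$ continues to $x_i$, $B$ comes from $y_i$, $A$ continues to $p_{i+1}$, and $B$ comes from $q_{i+1}$.

By induction, $A\cup B$ contains all vertices $p_i,q_i,w_i,w'_i$ and the ends of one track of every switch. The rest of the path therefore follows one route in each stage and never uses both tracks of a switch. Its routes through the variable stages define a satisfying assignment.

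Conversely, a satisfying assignment gives routes that use at most one track of each switch. The ends of an unused track allow $A$ and $B$ to pass through the switch as above. Any path through the tournament can then be used, so all its edges are useful.

Hence $U(G)\subseteq H$ if the formula is unsatisfiable, and $U(G)$ contains $K_{k+2}$ otherwise. The properties below are closed under subgraphs and testable in polynomial time, so a list of $s$-$t$ paths certifies their failure.

**Theorem 23** *For every fixed $k\ge4$, it is coNP-complete to decide whether $U(G)$ has treewidth at most $k$. The same holds for pathwidth at most $k$, and for having no $K_5$ minor.*

## 6 Conclusion

We showed that all useless edges of an arbitrary directed network can be found in polynomial time whenever the useful subnetwork has planar strong components, and that this condition can itself be tested. For treewidth at most 4, the corresponding test is coNP-complete. Several questions remain.

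- The degree of our polynomial is far too large for practical preprocessing. Is there a fast algorithm, at least for planar $U(G)$?
- Does Theorem 19 extend to every fixed genus? Our proof uses throughout that a simple closed curve separates the sphere.
- Deciding whether $U(G)$ has treewidth at most $k$ is polynomial for $k\le2$ and coNP-complete for $k\ge4$. What is its complexity for $k=3$?
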